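# On the efficient solutions that survive an unbounded Benson problem

Claude

*Autonomous unpublished manuscript*

**Abstract** An unbounded Benson problem rules out properly efficient solutions, and it rules out efficient solutions when the upper image is closed and convex. We determine what remains of the second statement without closedness of the upper image. Consider $m\ge2$ finite convex objectives, a closed convex feasible set in $\mathbb R^n$, and an unbounded Benson problem, and put $d=\min\{m,n\}$. The nondominated set is empty for $d=1$, has at most one point for $d=2$, and has zero $(d-1)$-dimensional Hausdorff measure for $d\ge3$. The last bound is optimal on the scale of Hausdorff gauges. In particular, three smooth convex objectives on $\mathbb R^3$ can have an unbounded Benson problem and a nondominated set that is an arc of Hausdorff dimension two. For convex objectives and finitely many convex constraints taken from a Denjoy–Carleman class, unboundedness always excludes efficient solutions if and only if the class is quasianalytic.

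**Keywords** Multiobjective programming · Benson's problem · Hausdorff measure · Quasianalytic class

## 1 Preliminaries

Let $m\ge 2$, let $X\subseteq\mathbb R^n$ be nonempty, and let $f:\mathbb R^n\to\mathbb R^m$. We study the problem

$$\min_{x\in X} f(x)=\big(f_1(x),\dots,f_m(x)\big).\tag{MOP}$$

We call (MOP) *convex* if $X$ is closed and convex and each $f_k$ is convex on $\mathbb R^n$. Throughout, $Y=f(X)$ and $d=\min\{m,n\}$. Inequalities between vectors are componentwise. The *upper image* $Y+\mathbb R^m_+$ of a convex problem is convex, but need not be closed.

A point $\hat x\in X$ is *efficient* if $x\in X$ and $f(x)\le f(\hat x)$ imply $f(x)=f(\hat x)$. These points form the set $X_E$, and $Y_N=f(X_E)$ is the *nondominated set*. For an index $i$, let $X_W^i$ be the set of $\hat x\in X$ for which no $x\in X$ satisfies $f_k(x)<f_k(\hat x)$ for all $k\ne i$. This is the weakly efficient set after deletion of $f_i$.

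**Definition 1** [7] A point $\hat x\in X$ is *properly efficient* if $(f(\hat x)-C)\cap Y=\{f(\hat x)\}$ for a pointed convex cone $C$ whose interior contains $\mathbb R^m_+\setminus\{0\}$. The set of such points is $X_{PE}$.

**Definition 2** A *gauge* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Its *Hausdorff measure* is

$$\mathcal H^\omega(S)=\lim_{\delta\downarrow0}\ \inf\Big\{\sum_j\omega(\operatorname{diam}U_j):\ S\subseteq\bigcup_jU_j,\ \operatorname{diam}U_j\le\delta\Big\}.$$

We write $\mathcal H^q$ when $\omega(t)=t^q$.

**Definition 3** [15] Let $M=(M_p)_{p\ge0}$ be nondecreasing and logarithmically convex, with $M_0=1$. The *Denjoy–Carleman class* $C_M$ consists of the $C^\infty$ functions $u$ such that, on each compact set and for some constants $A,B$,

$$|\partial^\alpha u|\le AB^{|\alpha|}\,|\alpha|!\,M_{|\alpha|}\quad\text{for all multi-indices }\alpha .$$

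The class is *quasianalytic* if $\sum_p M_p/\big((p+1)M_{p+1}\big)=\infty$.

The choice $M_p=1$ gives the real-analytic functions. The Gevrey classes, $M_p=(p!)^\gamma$ with $\gamma>0$, are not quasianalytic. We use the following standard facts.

**(DC)** If $C_M$ is quasianalytic, a function of class $C_M$ on $\mathbb R$ that vanishes on an interval vanishes everywhere. Otherwise, $C_M$ contains a nonnegative function on $\mathbb R$ with compact support and integral one [8, Sect. 1.3].

**(R)** An unbounded closed convex set contains a ray. If it contains a ray with direction $r$, it contains the ray with direction $r$ from each of its points. A finite convex function on $\mathbb R^n$ that is bounded above on one ray with direction $r$ is nonincreasing in direction $r$ everywhere [11, Theorems 8.3, 8.4 and 8.6].

## 2 Scalarization

For $x^0\in X$, Benson's problem [4] can be written as

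$$\sup\Big\{\sum_{k=1}^m\big(f_k(x^0)-f_k(x)\big):\ x\in X,\ f(x)\le f(x^0)\Big\}.\tag{1}$$

We say that Problem (1) is *unbounded* if its value is $+\infty$ for some $x^0\in X$. The first result below was obtained by Benson under convexity, and by Soleimani-damaneh and Zamani in general.

**Theorem A** [13] *If Problem (1) is unbounded, then $X_{PE}=\emptyset$.*

**Theorem B** [4] *If the upper image is closed and convex and Problem (1) is unbounded, then $X_E=\emptyset$.*

Theorem A has since been extended to other scalarizations [17], and existence criteria based on bounded sections and Palais–Smale conditions are given in [9]. For Theorem B, an example in [13] shows that convexity is needed: a whole branch of a hyperbola can be nondominated. Closedness is automatic for convex polynomial objectives and constraints; see [2,10].

Closedness cannot simply be deleted either. Take

$$f(w,z)=\big(-w,\ \sqrt{w^2+z^2}-z\big),\qquad X=\mathbb R^2,$$

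where the second function is familiar from Duffin's example of a duality gap. The origin is efficient, and Problem (1) is unbounded at $(1,0)$. We do not claim this observation as new.

Our questions are how large the surviving nondominated set can be, and how much regularity of the data forces it to disappear. To our knowledge, neither has been answered before. This section gives an upper bound, Sect. 3 shows that it is optimal, and Sect. 4 locates the regularity threshold.

**Lemma 1** *Let $1\le q\le m$, and let $G:\mathbb R^q\to\mathbb R^m$ be locally Lipschitz. Suppose that all components of $G$ are nonincreasing in one direction $v\ne0$. If $N\subseteq G(\mathbb R^q)$ is a Borel set in which no two distinct points are comparable, then $\mathcal H^q(N)=0$. If $q=1$, then $N$ has at most one point.*

*Proof* Put $E=G^{-1}(N)$. If two points of $E$ lie on a line parallel to $v$, their images are comparable and hence equal. This proves the last assertion. By monotonicity, $G$ is also constant on the segment between the two points.

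Let $E_0$ be the Borel set of points $u\in E$ at which $G$ is differentiable and $DG(u)v\neq0$. By the previous paragraph, each line parallel to $v$ meets $E_0$ at most once. Fubini's theorem shows that $E_0$ is a Lebesgue null set. By Rademacher's theorem, $DG$ therefore exists and has rank less than $q$ almost everywhere on $E$. The area formula [5, Chap. 3] gives

$$\mathcal H^q(N)=\mathcal H^q(G(E))\le\int_E\sqrt{\det(DG^{\mathsf T}DG)}\,du=0.\qquad\square$$

**Theorem 1** *Assume that (MOP) is convex and Problem (1) is unbounded.*

*(i) There is an index $i$ such that $X_E\subseteq X_W^i$.*

*(ii) If $d=1$, then $Y_N=\emptyset$. If $d=2$, then $Y_N$ has at most one point. If $d\ge3$, then $\mathcal H^{d-1}(Y_N)=0$.*

*Proof* (i) By unboundedness, there are an index $i$ and points $x^j\in X$ with $f(x^j)\le f(x^0)$ and $f_i(x^j)\to-\infty$. Let $\hat x\in X\setminus X_W^i$, and take $x\in X$ with $f_k(x)<f_k(\hat x)$ for all $k\neq i$. Choose $\theta\in(0,1)$ so small that

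$$(1-\theta)f_k(x)+\theta f_k(x^0)<f_k(\hat x),\qquad k\ne i.$$

At the feasible points $(1-\theta)x+\theta x^j$, convexity keeps $f_k$ below $f_k(\hat x)$ for $k\ne i$ and makes $f_i$ tend to $-\infty$. Hence $\hat x\notin X_E$.

(ii) Assume that $Y_N\ne\emptyset$. Both $Y$ and $Y+(\mathbb R^m_+\setminus\{0\})$ are $\sigma$-compact, so their set difference $Y_N$ is Borel. It suffices to show that $d\ge2$ and to cover $Y_N$ by a map $G$ as in Lemma 1, with $q=d-1$.

*Case $m\le n$.* Here $d=m\ge2$. Renumber the objectives so that (i) holds with $i=m$, and write $y'=(y_1,\dots,y_{m-1})$. Let $e=(1,\dots,1)\in\mathbb R^{m-1}$, and set

$$Z=\{y':y\in Y\}+\operatorname{int}\mathbb R^{m-1}_+,\qquad \tau(u)=\inf\{t:u+te\in Z\}\quad(u\in e^\perp).$$

Since $Z+\mathbb R^{m-1}_+=Z$, we have $\tau(u)\le\tau(\tilde u)+\|u-\tilde u\|_\infty$ for all $u,\tilde u\in e^\perp$.

Take $y\in Y_N$ and write $y'=u+te$ with $u\in e^\perp$. By (i), $y'\notin Z$, whereas $y'+\varepsilon e\in Z$ for every $\varepsilon>0$. Thus $\tau(u)=t$. In particular, $\tau$ is finite at one point, so it is finite and Lipschitz everywhere. The map

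$$G(u,s)=\big(u+\tau(u)e,\ -s\big)$$

on $e^\perp\times\mathbb R\cong\mathbb R^{m-1}$ is Lipschitz and nonincreasing in $s$, and its range contains $Y_N$.

*Case $n<m$.* The continuous function $\sum_kf_k$ is unbounded below on the closed convex set $\{x\in X:f(x)\le f(x^0)\}$, so this set is unbounded. By (R), there is $r\neq0$ such that $X+\mathbb R_+r\subseteq X$ and every $f_k$ is nonincreasing in direction $r$. Let $\pi$ be the orthogonal projection onto $r^\perp$, and define

$$G_k(u)=\inf_{t\in\mathbb R}f_k(u+tr)=\lim_{t\to\infty}f_k(u+tr),\qquad u\in r^\perp .$$

Each $G_k$ is convex and never equals $+\infty$.

If $\hat x\in X_E$, then $f$ is constant on $\hat x+\mathbb R_+r$, so $G(\pi\hat x)=f(\hat x)$. Hence each $G_k$ is finite at one point. It is then finite everywhere and locally Lipschitz [11, Theorems 7.2 and 10.4]. Moreover, $Y_N\subseteq G(r^\perp)$.

Since $G(\pi x)\le f(x)$, the function $\sum_kG_k$ is unbounded below on $\{u\in r^\perp:G(u)\le f(x^0)\}$. This closed convex set is therefore unbounded, which forces $n\ge2$. A second application of (R) gives a nonzero $v\in r^\perp$ in whose direction every $G_k$ is nonincreasing. Thus Lemma 1 applies on $r^\perp\cong\mathbb R^{n-1}$. $\square$

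Unboundedness is essential in (ii). For $d\ge2$, the convex objectives $(a,\|a\|^2)$, with $a\in\mathbb R^{d-1}$, have a nondominated set of infinite $\mathcal H^{d-1}$-measure.

## 3 Sharpness

The cases $d=1,2$ of Theorem 1 suggest that the dimension of $Y_N$ is at most $d-2$. We show that this fails for Hausdorff dimension as soon as $d\ge3$. Throughout this section, $C_M$ is an arbitrary class that is **not** quasianalytic.

**Lemma 2** *There is a convex function $h:\mathbb R^2\to[0,\infty)$ of class $C_M$ such that*

*(a) $h(w,z)=0$ if and only if $w\le0$ and $z\ge0$;*

*(b) $h(w,z)\to0$ as $z\to\infty$, for every $w$;*

*(c) $0\le\partial_wh\le1$.*

*Proof* Put $h_0(w,z)=\sqrt{\max\{w,0\}^2+z^2}-z$. This function is convex and nonnegative, and satisfies (a) and (b). It is nondecreasing and $1$-Lipschitz in $w$, and nonincreasing in $z$.

Let $\rho$ be the compactly supported function given by (DC), and let $t_-$ and $t_+$ be the least and greatest points of its support. Define

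$$h(w,z)=\iint h_0(w+\sigma-t_+,\ z+\tau-t_-)\,\rho(\sigma)\rho(\tau)\,d\sigma\,d\tau .$$

Then $h$ is smooth and convex, and satisfies (c). Its derivatives can be placed on $\rho(\sigma)\rho(\tau)$. Since $h_0$ is locally bounded and $M_pM_q\le M_{p+q}$, it follows that $h\in C_M$.

Monotonicity gives $0\le h\le h_0$, which proves (b) and the "if" part of (a). If $h(w,z)=0$, then $h_0(w+\sigma-t_+,z+\tau-t_-)=0$ for all $\sigma,\tau$ in the support of $\rho$, by continuity. Taking $\sigma=t_+$ and $\tau=t_-$ gives $h_0(w,z)=0$. $\square$

The next theorem turns the graph of any continuous function on a compact set into an entire nondominated set.

**Theorem 2** *Let $d\ge2$, let $D\subseteq-\mathbb R^{d-2}_+$ be nonempty and compact, and let $\varphi:D\to\mathbb R$ be continuous. There is a convex function $F$ of class $C_M$ on $\mathbb R^{d-2}\times\mathbb R\times\mathbb R$ such that, for*

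$$f(a,s,z)=\big(a,\ s,\ F(a,s,z)\big),\qquad X=\mathbb R^d,$$

*Problem (1) is unbounded and*

$$Y_N=\big\{(a,\varphi(a),\|a\|^2):a\in D\big\}.\tag{2}$$

*Proof* We first describe the closed set $\Gamma^+=\{(a,s):a\in D,\ s\ge\varphi(a)\}$ by quadratic inequalities.

Let $(\bar a,\bar s)\notin\Gamma^+$, and choose $c>\bar s$ with $(\bar a,c)\notin\Gamma^+$. The compact set $D_c=\{a\in D:\varphi(a)\le c\}$ does not contain $\bar a$. For $\kappa,\delta>0$, the polynomial

$$P(a,s)=\kappa\big(\delta(c-s)-\|a-\bar a\|^2\big)$$

is positive at $(\bar a,\bar s)$. It is negative at the points of $\Gamma^+$ with $a\notin D_c$. At the remaining points of $\Gamma^+$, we have $c-s\le c-\min\varphi$, and $\|a-\bar a\|$ is bounded away from zero. Hence $P\le0$ on $\Gamma^+$ if $\delta$ is small. Fix such a $\delta$, and choose $\kappa\le1$ so that all coefficients of $P$ have absolute value at most one.

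Countably many of the open sets $\{P>0\}$ cover the complement of $\Gamma^+$. We thus obtain polynomials $P_1,P_2,\dots$ of this form with

$$\Gamma^+=\{(a,s):P_j(a,s)\le0\ \text{ for all }j\}.\tag{3}$$

Define

$$u_j(a,s,z)=h\big(P_j(a,s),z\big),\qquad \psi=\sum_{j\ge1}2^{-j}u_j,\qquad F=\|a\|^2+\psi .$$

*Regularity.* Let $x=(a,s,z)$ range over a compact set. The points $(P_j(a,s),z)$ then lie in a compact set independent of $j$. On it, the Taylor coefficients of $h$ satisfy

$$|\partial^\beta h|/\beta!\le AB^{|\beta|}M_{|\beta|}$$

for suitable $A,B\ge1$, because $|\beta|!\le2^{|\beta|}\beta!$.

When $x$ is replaced by $x+\xi$, the increments of $P_j$ and $z$ are polynomials in $\xi$ without constant term. For each of them, the absolute values of the coefficients sum to at most some $R\ge1$ that is independent of $j$ and $x$. Substitute these increments into the Taylor polynomial of $h$. For $|\alpha|=p$ this gives

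$$\frac{|\partial^\alpha u_j(x)|}{\alpha!}\le\sum_{|\beta|\le p}A(BR)^{|\beta|}M_{|\beta|}\le(p+1)^2A(BR)^pM_p\le A(4BR)^pM_p .$$

The bound is uniform in $j$. The series for $\psi$ therefore converges locally uniformly with all derivatives, and $F\in C_M$.

*Convexity.* Let $J_j$ be the Jacobian of $(a,s,z)\mapsto(P_j(a,s),z)$. Then

$$\nabla^2u_j=J_j^{\mathsf T}(\nabla^2h)J_j+(\partial_wh)\nabla^2P_j .$$

The first term is positive semidefinite. Also, $\nabla^2P_j=-\kappa_j\nabla^2\|a\|^2$ with $0<\kappa_j\le1$. By Lemma 2(c), $\|a\|^2+u_j$ is convex. Hence so is $F=\sum_j2^{-j}(\|a\|^2+u_j)$.

*Efficient solutions.* We have $\psi\ge0$, and (3) and Lemma 2(a) give

$$\psi(a,s,z)=0\iff(a,s)\in\Gamma^+\text{ and }z\ge0.\tag{4}$$

For fixed $(a,s)$, the number $w=\sup_jP_j(a,s)$ is finite, and $\psi(a,s,z)\le h(w,z)$. Therefore

$$\lim_{z\to\infty}\psi(a,s,z)=0\quad\text{for every }(a,s).\tag{5}$$

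Let $(a,s,z)$ be efficient. Then $\psi(a,s,z)=0$, since otherwise (5) would allow us to improve the last objective alone. By (4), $a\in D$, $s\ge\varphi(a)$ and $z\ge0$. Replacing $s$ by $\varphi(a)$ changes no other objective, so $s=\varphi(a)$.

Conversely, let $a\in D$, and suppose that

$$f(\tilde a,\tilde s,\tilde z)\le f(a,\varphi(a),0)=(a,\varphi(a),\|a\|^2).$$

Since $\tilde a\le a\le0$, we have $\|\tilde a\|\ge\|a\|$, with equality only if $\tilde a=a$. The inequality for the last objective thus forces $\tilde a=a$ and $\psi(\tilde a,\tilde s,\tilde z)=0$. By (4), $\tilde s\ge\varphi(a)$, so the two objective vectors coincide. This proves (2).

*Unboundedness.* Take $x^0=(a^0,s^0,z^0)$ with $\psi(x^0)>0$. For every $s<s^0$, (5) provides $z$ with $F(a^0,s,z)\le F(x^0)$. The value of Problem (1) is then at least $s^0-s$, which is arbitrarily large. $\square$

For $d=2$, the set (2) is a single point, so that case of Theorem 1 is attained. For $d\ge3$, we choose a rough function $\varphi$. Continuous functions with graphs of full Hausdorff dimension are known [16]. To treat every gauge, we include a digit construction and apply the usual mass distribution argument.

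**Theorem 3** *Let $d=\min\{m,n\}\ge3$, and let $\omega$ be a gauge with $\omega(t)/t^{d-1}\to\infty$ as $t\downarrow0$. There is a convex problem with $X=\mathbb R^n$, with $m-1$ linear objectives and one objective of class $C_M$, such that Problem (1) is unbounded, $Y_N$ is homeomorphic to $[0,1]^{d-2}$, and*

$$\mathcal H^\omega(Y_N)=\infty .$$

*In particular, $Y_N$ can have Hausdorff dimension $d-1$.*

*Proof* Unused variables and zero objectives can be appended, so we may assume that $m=n=d$. Choose positive integers $N_j$ with $N_{j+1}\ge N_j+3$ and

$$\omega(t)\ge16^j\,t^{d-1}\quad\text{for }0<t\le2^{-N_j}.\tag{6}$$

Let $\nu(p)$ be the number of indices $j$ with $N_j\le p$. Then $\nu(p)\to\infty$ and $\nu(p)\le(p+2)/3$.

Let $\Sigma$ be the compact set of binary sequences $(b_l)_{l\ge1}$ with $b_{N_j+1}=0$ and $b_{N_j+2}=1$ for every $j$. We call all other digits free. On $\Sigma$, define

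$$T=\sum_{l\ge1}b_l2^{-l},\qquad S=\sum_{j\ge1}b_{N_j}2^{-j}.$$

No sequence in $\Sigma$ is eventually constant, so $T$ is injective. Both maps are continuous and $\Sigma$ is compact. Hence $S=\varphi_0(T)$ for a continuous function $\varphi_0$ on $T(\Sigma)$. Extend $\varphi_0$ continuously to $[0,1]$, and apply Theorem 2 with

$$D=[-1,0]^{d-2},\qquad\varphi(a)=\varphi_0(-a_1).$$

The resulting set $Y_N$ is homeomorphic to $D$. Its projection onto the first $d-1$ coordinates is the graph $\Gamma$ of $\varphi$. Projections do not increase diameters, so it suffices to prove $\mathcal H^\omega(\Gamma)=\infty$.

Choose the free digits independently and uniformly. Independently of them, choose $(a_2,\dots,a_{d-2})$ uniformly in $[-1,0]^{d-3}$. The distribution $\mu$ of $(-T,a_2,\dots,a_{d-2},S)$ is a probability measure on $\Gamma$.

Almost surely, neither $T$ nor $S$ is a dyadic rational. Up to a null event, membership in a given dyadic cube $Q$ of side $2^{-p}$ therefore prescribes the digits

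$$b_1,\dots,b_p\qquad\text{and}\qquad b_{N_1},\dots,b_{N_p}.$$

The first list contains at least $p-2\nu(p)$ free digits. The second contains $p-\nu(p)$ further free digits. Consequently,

$$\mu(Q)\le 8^{\nu(p)}\,2^{-(d-1)p}.$$

In particular, $\mu$ has no atoms.

Let $U$ be a closed set of diameter $t\in(2^{-p-1},2^{-p}]$, where $p\ge N_1$. It is covered by at most $3^{d-1}$ such cubes. Using (6) with $j=\nu(p)$, we get

$$\mu(U)\le6^{d-1}8^{\nu(p)}t^{d-1}\le6^{d-1}2^{-\nu(p)}\omega(t).$$

Taking closures preserves diameters, and $\nu$ is nondecreasing. Hence every countable cover $(U_j)$ of $\Gamma$ by sets of diameter at most $2^{-p}$ satisfies

$$\sum_j\omega(\operatorname{diam}U_j)\ge6^{1-d}\,2^{\nu(p)}.$$

Letting $p\to\infty$ gives $\mathcal H^\omega(\Gamma)=\infty$.

Finally, take $\omega(t)=t^{d-1}\log(1/t)$ for small $t$. Then $\mathcal H^q(Y_N)=\infty$ for all $0<q<d-1$. By Theorem 1, the Hausdorff dimension is exactly $d-1$. $\square$

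Part (i) of Theorem 1 is also optimal.

**Theorem 4** *Let (MOP) be any convex problem, and fix an index $i$. On $X\times\mathbb R^2$, consider the convex objectives*

$$\tilde f_i(x,w,z)=f_i(x)-w,\qquad \tilde f_k(x,w,z)=f_k(x)+h(w,z)\quad(k\ne i).$$

*Their Benson problem is unbounded, and their nondominated set is $f(X_E\cap X_W^i)$.*

*Proof* Since $h(1,0)>0$, Lemma 2(b) shows that Benson's problem is unbounded at $(x,1,0)$ for every $x\in X$.

Let $(x,w,z)$ be efficient for $\tilde f$. Lemma 2(b) forces $h(w,z)=0$, and Lemma 2(a) then forces $w=0$. Thus $\tilde f(x,w,z)=f(x)$. Since $\tilde f(\cdot,0,0)=f$, we have $x\in X_E$. Suppose that some $x'\in X$ satisfies $f_k(x')<f_k(x)$ for all $k\neq i$. Taking first $w'$ and then $z'$ large makes every component of $\tilde f(x',w',z')$ smaller than that of $f(x)$, a contradiction. Hence $x\in X_W^i$.

Conversely, let $x\in X_E\cap X_W^i$, and suppose that $x'\in X$ and $\tilde f(x',w',z')\le f(x)$. Since $x\in X_W^i$, we must have $h(w',z')=0$, so $w'\le0$. Then

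$$f(x')\le\tilde f(x',w',z')\le f(x),$$

and efficiency of $x$ gives equality throughout. $\square$

Theorems 1(i) and 4 give a complete description when the number of variables is unrestricted. The nondominated sets of convex problems with an unbounded Benson problem are exactly the sets $f(X_E\cap X_W^i)$ arising from arbitrary convex problems.

## 4 Regularity

We now show that these examples cannot be made quasianalytic. We prove a density result and combine it with Theorem A.

Density of properly efficient outcomes is classical under compactness or closedness assumptions [1,4]. The result below holds in the decision space and does not require a closed upper image. Its hypothesis is a weak form of Rockafellar's faithful convexity [12]. The use of directions of constancy for Pareto optima goes back to [3], and the last step uses the augmented Tchebycheff function of [14].

**Theorem 5** *Let $X=\{x:g_j(x)\le0,\ j=1,\dots,l\}$, where all $f_k$ and $g_j$ are finite and convex on $\mathbb R^n$. Suppose that whenever one of these functions is constant on a nondegenerate segment, it is constant on the line containing that segment. Then*

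$$X_E\subseteq\operatorname{cl}X_{PE}.$$

*In particular, if Problem (1) is unbounded, then $X_E=\emptyset$.*

*Proof* Let $\bar x\in X_E$. The set $S=\{x\in X:f(x)\le f(\bar x)\}$ is convex, and $f$ is constant on it. Let $I$ be the set of indices $j$ for which $g_j$ vanishes identically on $S$.

By averaging finitely many points of $S$, we find $\hat x\in S$ with $g_j(\hat x)<0$ for all $j\notin I$. Moving along the segment towards $\bar x$ gives such points arbitrarily close to $\bar x$. It therefore suffices to prove that every such $\hat x$ lies in $\operatorname{cl}X_{PE}$.

Let $L$ be the linear space of directions along which all $f_k$, and all $g_j$ with $j\in I$, are invariant. Set

$$X_I=\{x:g_j(x)\le0,\ j\in I\},\qquad X'=X_I\cap(\hat x+L^\perp).$$

Then $X\subseteq X_I=X'+L$. We claim that

$$x\in X',\ f(x)\le f(\hat x)\quad\Longrightarrow\quad x=\hat x.\tag{7}$$

Suppose that such an $x$ differs from $\hat x$. The constraints outside $I$ are strict at $\hat x$, so an initial part of the segment from $\hat x$ to $x$ lies in $S$. All $f_k$, and all $g_j$ with $j\in I$, are constant on this part. By hypothesis they are constant on the whole line, and by (R) on every parallel line. Thus $x-\hat x\in L\cap L^\perp$, a contradiction.

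Let $B$ be any closed ball of positive radius centered at $\hat x$, small enough that $g_j<0$ on $B$ for all $j\notin I$. For $\varepsilon>0$, put

$$\chi(y)=\max_ky_k+\varepsilon\sum_ky_k,\qquad\Phi(x)=\chi\big(f(x)-f(\hat x)\big).$$

The function $\chi$ is sublinear and nondecreasing, so $\Phi$ is convex. By (7), $\max_k(f_k(x)-f_k(\hat x))$ is positive on the compact set $X'\cap\partial B$. For small $\varepsilon$, we therefore have $\Phi>0$ on that set.

Since $\Phi(\hat x)=0$, a minimizer $x^*$ of $\Phi$ on $X'\cap B$ lies in the interior of $B$. By convexity, it minimizes $\Phi$ on $X'$. By invariance along $L$, it minimizes $\Phi$ on $X_I$. The choice of $B$ gives $x^*\in X$, so $x^*$ minimizes $\Phi$ on $X$.

The cone $C=\{c:\chi(-c)<0\}\cup\{0\}$ is convex and pointed, and its interior contains $\mathbb R^m_+\setminus\{0\}$. If $f(x)=f(x^*)-c$ with $x\in X$ and $c\in C\setminus\{0\}$, then

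$$\Phi(x)\le\Phi(x^*)+\chi(-c)<\Phi(x^*),$$

which is impossible. Hence $x^*\in X_{PE}$. Since $B$ can be arbitrarily small, $\hat x\in\operatorname{cl}X_{PE}$. The last assertion follows from Theorem A. $\square$

**Corollary 1** *For a Denjoy–Carleman class $C_M$, the following are equivalent.*

*(i) The class is quasianalytic.*

*(ii) For every problem whose objectives and finitely many inequality constraint functions are convex and of class $C_M$ on $\mathbb R^n$, unboundedness of Problem (1) implies $X_E=\emptyset$.*

*Proof* The restriction of a $C_M$ function to a line is of class $C_M$. If (i) holds, (DC) therefore gives the hypothesis of Theorem 5. If (i) fails, Theorem 2 contradicts (ii), already for two objectives on $\mathbb R^2$. $\square$

The hybrid problem of Guddat et al. [6] attaches positive weights to the terms of (1). These terms are nonnegative on the feasible set, so the hybrid problem is unbounded exactly when (1) is. All of the above results thus hold for it as well.

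We close with three examples concerning the assumptions.

*Example 1* Theorem 5 is not a consequence of Theorem B, because analytic convex data need not give a closed upper image. For $f(x)=(e^{x_1},x_2)$ on $\mathbb R^2$, Problem (1) is unbounded and the upper image is $(0,\infty)\times\mathbb R$.

*Example 2* For semialgebraic convex problems, $Y_N$ is semialgebraic. If $d\ge2$ and Problem (1) is unbounded, Theorem 1 then gives $\dim Y_N\le d-2$. Equality holds for

$$f(a,s,z)=\big(a,\ s,\ \|a\|^2+\sqrt{s^2+z^2}-z\big),\qquad X=\mathbb R^d.$$

The argument of Theorem 2 shows that Problem (1) is unbounded and $Y_N=\{(a,0,\|a\|^2):a\le0\}$.

*Example 3* Convexity of the objectives cannot be weakened to quasiconvexity in Theorem 1. On $X=\mathbb R^2$, take the continuous quasiconvex functions

$$f_1(x)=x_1,\qquad f_2(x)=\log\max\{x_1^2,e^{-x_2}\}.$$

Since $f(0,x_2)=(0,-x_2)$, Problem (1) is unbounded at the origin. Nevertheless, $Y_N=\{(t,\log t^2):t<0\}$ is a curve of infinite length.
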